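# Convex Blind Compensation of Polynomially Invertible Mixtures of Gaussian Signals, in Polynomial Time for Fixed Orders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ Gaussian sources are observed by $N$ noiseless sensors through an unknown polynomial of order at most $d$, whose inverse is a polynomial of order at most $L$. This paper proves that every such mixture can be blindly linearized by one convex program. For fixed $d$ and $L$, the sources and the mixture are recovered with error $\varepsilon$, up to an orthogonal matrix, from $(N/\varepsilon)^{O(dL)}$ independent samples and real arithmetic operations. No genericity or layered structure is assumed, and the bound does not depend on the coefficients or the conditioning of the mixture. Conversely, for $d,L\ge3$, $N\ge d+L-3$ and small $\varepsilon$, every method needs $(N/\varepsilon)^{\Omega(dL)}$ samples in the worst case. Without a polynomial inverse, blind linearization can be impossible.

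***Index Terms*—** Blind Source Separation, Gaussian Processes, Polynomial Mappings, Semidefinite Programming, Sample Complexity

## 1. INTRODUCTION

In nonlinear blind source separation (BSS), one observes

$$x(t)=f(s(t)),\qquad t=1,\dots,T,\tag{1}$$

where both the mapping $f$ and the sources $s(t)\in\mathbb R^N$ are unknown. For unrestricted $f$, the distribution of $x(t)$ does not determine the sources [2]. A useful class of mixtures must therefore be identifiable, and it must also admit an algorithm that finds the solution.

Ehsandoust, Rivet, Babaie-Zadeh and Jutten [1] treated identifiability for Gaussian sources. Their theorem states that an invertible polynomial which preserves Gaussianity is affine. When $f$ and its inverse are both polynomials, they accordingly propose to linearize the mixture by minimizing the neg-entropy of a polynomial of $x$. They report that local minima make this difficult even for two sources, and they ask for an expression of the minimizer or a method that escapes these minima.

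This work answers that question for the whole class, in every dimension. Let $d$ and $L$ bound the orders of $f$ and $f^{-1}$.

- The unmixing polynomial is obtained by factoring the unique minimizer of a convex quadratic function of a positive semidefinite matrix (Theorem 1).
- For fixed $d,L$, a normalized version of this program needs $(N/\varepsilon)^{O(dL)}$ independent samples and arithmetic operations, *uniformly over all mixtures in the class* (Theorems 2 and 3).
- For $d,L\ge3$, $N\ge d+L-3$ and small $\varepsilon$, this exponent is optimal up to an absolute factor, even with unlimited computation (Theorem 4).

The closest algorithmic work is that of Chen, Li, Li and Zhang [3]. They learn homogeneous quadratic mappings of Gaussians, and low-rank mappings of odd order, in polynomial time. They need no polynomial inverse, but they require nondegenerate (for example, randomly perturbed) coefficients and at least about $N^2$ sensors. Score matching [4] efficiently estimates certain densities with a polynomial logarithm and bounded coefficients [5], but it does not produce the sources. The methods of [6, 7] rely on a triangular structure, and those of [8, 9] on temporal dependence. Assaad [10] identifies arbitrary polynomials from correlated copies of the sources, without an efficient algorithm. To my knowledge, no polynomial-time method was known for the model of [1].

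The proof combines score matching with the Gram matrix description of sums of squares [11]. Its main point is that dropping the rank constraint on the Gram matrix creates no false solutions. A normalization computed from the data then removes all dependence on the conditioning of $f$. This is a nonlinear counterpart of the uniform performance of equivariant linear BSS [12].

**Application to nonlinear BSS:** The class contains all compositions of invertible affine maps with additive coupling layers [13] having polynomial nonlinearities. It also contains acyclic polynomial causal models with additive Gaussian noise, observed through an unknown invertible matrix. The algorithm needs only the bounds $d$ and $L$, and not the layers or the causal order. If the sources are independent stationary processes with distinct lag-one autocorrelations, a linear step completes the separation (Corollary 2).

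Section 2 establishes the convex formulation. Section 3 gives the algorithm and proves its stability. Section 4 bounds the required sample size from above and below, and Section 5 lists the remaining questions.

## 2. THEORETICAL BASIS

**Definition.** For $d,L\ge2$, let $\mathcal A(N,d,L)$ be the set of polynomial bijections $f:\mathbb R^N\to\mathbb R^N$ of order (total degree) at most $d$ whose inverse $g$ is a polynomial of order at most $L$. Put $D=dL$.

The mean and the nonsingular covariance of the sources can be absorbed in $f$, so we take $s\sim\mathcal N(0,I)$. Since $Us$ has the same law for every $U\in O(N)$, an orthogonal indeterminacy is unavoidable.

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $L$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|p\|^2=E|p(s)|^2$. Functions of $x$ are also regarded as functions of $s$, through $x=f(s)$. The symbols $\nabla,\operatorname{div},\Delta$ refer to $s$ unless they carry the subscript $x$. The space of polynomials of order at most $m$ *in $x$* is $\mathcal P_m$. Its elements have order at most $dm$ in $s$.

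We use three standard Gaussian facts [14]. If $p$ is a scalar, vector or tensor polynomial of order at most $m$ in $s$, then

$$(E|p|^q)^{1/q}\le(q-1)^{m/2}\|p\|\quad(q\ge2),\tag{2}$$

$$\|p-Ep\|\le\|\nabla p\|\le\sqrt m\,\|p\|.\tag{3}$$

For a polynomial vector field $\zeta$ of order at most $m$, put $\mathcal S\zeta=s\cdot\zeta-\operatorname{div}\zeta$. Then

$$E\,\mathcal S\zeta=0,\qquad\|\mathcal S\zeta\|\le\sqrt{m+1}\,\|\zeta\|.\tag{4}$$

Here (2) is hypercontractivity, extended to vectors by Minkowski's inequality, and (3) follows from the Hermite expansion. Statement (4) follows from (3) because $\mathcal S$ is the adjoint of $\nabla$. None of the constants depends on $N$.

For $f\in\mathcal A(N,d,L)$, the polynomials $\det\nabla f$ and $(\det\nabla_xg)\circ f$ have product 1, so both are constant. A polynomial vector field $\xi(x)$ corresponds to the polynomial field $\tilde\xi=(\nabla_xg)\,\xi$ in source coordinates. The chain rule and the constancy of the determinant give

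$$\xi\cdot\nabla_xV=\tilde\xi\cdot\nabla V,\qquad\operatorname{div}_x\xi=\operatorname{div}\tilde\xi.\tag{5}$$

Let $k(x)$ be the vector of the $P=\binom{N+L}{L}-1$ monomials of orders $1,\dots,L$, each with its mean subtracted. Then $s=\Theta_*k(x)$ for an $N\times P$ matrix $\Theta_*$. For a symmetric matrix $G$, define

$$V_G=\tfrac12k^TGk,\qquad\mathcal J(G)=E\left[\tfrac12|\nabla_xV_G|^2-\Delta_xV_G\right].\tag{6}$$

This is the score matching cost [4]. It is a convex quadratic function of $G$, computable from the moments of $x$ of order at most $4L-2$.

**Theorem 1.** *For every $f\in\mathcal A(N,d,L)$, the only minimizer of $\mathcal J$ over $G\succeq0$ is $G=\Theta_*^T\Theta_*$. Hence it has rank $N$, and every factorization $G=\Theta^T\Theta$ with $N$ rows gives $\Theta k(x)=Us$ for some $U\in O(N)$.*

In other words, the convex program finds the correct rank without being given it.

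*Proof.* Apply (4) and (5) to $\xi=\nabla_xV_G$. With $V_*=|s|^2/2$, this gives $E\,\Delta_xV_G=E[\nabla_xV_G\cdot\nabla_xV_*]$. Therefore

$$\mathcal J(G)=\tfrac12E|\nabla_xV_G-\nabla_xV_*|^2-\tfrac12E|\nabla_xV_*|^2.$$

The first term vanishes at $\Theta_*^T\Theta_*$. So $G$ is a minimizer exactly when $V_G-V_*$ is constant.

For such a $G$, the polynomial mapping $h=G^{1/2}k\circ f:\mathbb R^N\to\mathbb R^P$ satisfies

$$|h(s)|^2=|s|^2+\text{const}.\tag{7}$$

The leading forms in a sum of real squares cannot cancel, so $h$ is affine. Since $Eh=0$, we have $h=Hs$, and (7) gives $H^TH=I$. The entries of $k$ are linearly independent, so $G^{1/2}=H\Theta_*$ and $G=\Theta_*^T\Theta_*$. Finally, two factorizations of full row rank differ by an orthogonal matrix. ∎

The comparison of growth in (7) is in the spirit of [1]. It applies here to mappings $h$ with any number of outputs, and this is why the relaxation is exact.

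**Corollary 1.** *If $\Theta$ ranges over $P\times P$ matrices, every local minimizer of $\mathcal J(\Theta^T\Theta)$ is global and satisfies $\Theta k(x)=Hs$ with $H^TH=I$.*

*Proof.* Write $\Theta=OG^{1/2}$ with $O$ orthogonal. The map $G'\mapsto OG'^{1/2}$ is continuous, so $G$ is a local minimizer of the convex program, and hence a global one. The proof of Theorem 1 gives the form of $G^{1/2}k$. ∎

The polynomial inverse cannot be dropped from the hypotheses. The quadratic diffeomorphisms

$$f_\pm(s)=(s_1,\ s_2\mp s_1s_3,\ s_3\pm s_1s_2)\tag{8}$$

produce the same law: given $s_1$, the last two outputs are $\mathcal N(0,(1+s_1^2)I)$. However, $f_-^{-1}\circ f_+$ rotates $(s_2,s_3)$ by the angle $2\arctan s_1$. No function of the observations can therefore turn both into invertible linear mixtures.

For finite samples, we need a stable version of (7).

**Lemma 1.** *Let $h:\mathbb R^N\to\mathbb R^P$ be a polynomial of order at most $D$ with $\|h\|^2\le4N$, and put $w=|h|^2-|s|^2$. Suppose that $0<\varepsilon\le1$ and*

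$$\|\nabla w\|\le N^{-5D/2}\varepsilon^{2D-2}.$$

*Then $\|h-a-Hs\|\le C\varepsilon$ for some vector $a$ and some matrix $H$ with $H^TH=I$.*

*Proof.* Put $R=N/\varepsilon$. For every $\rho\ge0$,

$$E\,w(\rho s)=(e^{\rho^2\Delta/2}w)(0)=\sum_{j=0}^{D}\frac{(\rho^2-1)^j}{2^jj!}\,E\,\Delta^jw.$$

Since $|\Delta p|\le\sqrt N|\nabla^2p|$, inequality (3) gives $|E\Delta^jw|\le CN^{j/2}\|\nabla w\|$ for $j\ge1$. Also $Ew\le4N$. Thus, for $0\le\rho\le R$,

$$E|h(\rho s)|^2\le R^2N+4N+CR^{2D}N^{D/2}\|\nabla w\|\le CR^2N.$$

Write $h(\rho s)=\sum_j\rho^jh^{(j)}(s)$ with $h^{(j)}$ homogeneous of order $j$. Interpolation at $\rho=0,R/D,\dots,R$ gives $R^j\|h^{(j)}\|\le CR\sqrt N$.

Let $a+H_0s$ be the orthogonal projection of $h$ on the affine mappings, and let $r$ be the remainder. Then $E\nabla r=0$, and

$$\|r\|\le\sum_{j\ge2}\|h^{(j)}\|\le C\sqrt N/R=C\varepsilon/\sqrt N.$$

Differentiating $w$ twice and taking expectations yields

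$$\tfrac12E\nabla^2w=H_0^TH_0-I+E[(\nabla r)^T\nabla r]+\sum_iE[h_i\nabla^2r_i].$$

By (3) and the Cauchy–Schwarz inequality,

$$|H_0^TH_0-I|\le C\left(\|\nabla w\|+\|r\|^2+\|h\|\,\|r\|\right)\le C\varepsilon.$$

Obtain $H$ from $H_0$ by replacing its $N$ singular values by 1. Then $\|(H-H_0)s\|=|H-H_0|\le|H_0^TH_0-I|$, which proves the claim. ∎

## 3. PROPOSED ALGORITHM

The cost (6) measures gradients in sensor coordinates, which may be arbitrarily distorted. Source coordinates would be the right choice, but they are unknown. The remedy is to measure a vector field by how fast it changes the *whitened monomials* of $x$. We will see that this norm is within a polynomial factor of the norm in source coordinates, whatever $f$ is.

The input is a linear functional $\hat E$ on $\mathcal P_{5D}$ with $\hat E1=1$. Normally it is the sample average $\hat Ep=T^{-1}\sum_tp(x(t))$.

1. Center and whiten the monomials of orders $1,\dots,L$. This gives $b(x)\in\mathbb R^P$ with $\hat Eb=0$ and $\hat Ebb^T=I$.

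2. Let $\mathcal X$ be the space of vector fields with entries in $\mathcal P_{2D-1}$. Compute a basis $(\xi_i)$ of $\mathcal X$ that is orthonormal for
$$[\xi]^2=\hat E\,|(\nabla_xb)\,\xi|^2.$$

3. Put $\mathcal R_G(\xi)=\hat E\left[\xi\cdot\nabla_x(\tfrac12b^TGb)-\operatorname{div}_x\xi\right]$, and solve the convex program
$$\text{minimize }\ \hat{\mathcal J}(G)=\sum_i\mathcal R_G(\xi_i)^2\quad\text{subject to }\ G\succeq0,\ \operatorname{tr}G\le2N.\tag{9}$$

4. Let the rows of $\Theta$ be $N$ leading orthonormal eigenvectors of the solution. Output $y(x)=\Theta b(x)$.

5. For each sensor $j$, output a polynomial $\hat f_j$ of order at most $d$ that minimizes $\hat E\,(x_j-\hat f_j(y))^2$.

**Definition.** The functional $\hat E$ is *$\eta$-accurate* if $|\hat Ep-Ep|\le\eta\|p\|$ for all $p\in\mathcal P_{5D}$.

**Theorem 2.** *Let $f\in\mathcal A(N,d,L)$, $0<\varepsilon\le c$ and $\eta=N^{-3D}\varepsilon^{2D-2}$. If $\hat E$ is $\eta$-accurate, the algorithm is well defined. If Step 3 returns a feasible matrix whose cost is within $\eta^2$ of the minimum, then for some $U\in O(N)$,*

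$$\|y\circ f-Us\|\le C\varepsilon,\qquad\|\hat f_j\circ U-f_j\|\le C\varepsilon\|f_j\|\quad(1\le j\le N).\tag{10}$$

*Proof.* **(a) Comparison of norms.** Let $p$ be a vector of polynomials of order at most $5D/2$ in $x$. By (2), $\big\||p|^2\big\|\le C\|p\|^2$. For small $c$, accuracy therefore gives

$$\tfrac12\|p\|^2\le\hat E|p|^2\le2\|p\|^2.\tag{11}$$

In particular, Step 1 is possible and $\|b\|^2\le2P$. Since $L\le D/2$, inequality (11) also applies to $(\nabla_xb)\xi$ and to $\tilde\xi$, for every $\xi\in\mathcal X$.

The entries of $g$ lie in $\mathcal P_L$, so

$$s=\Theta_0b+\mu,\qquad\mu=\hat Es,\qquad\Theta_0\Theta_0^T=\hat Ess^T-\mu\mu^T.$$

Applying accuracy to $\mu\cdot s$ and to $s_is_j$, and (11) to linear forms, we get

$$|\mu|\le\eta,\qquad|\Theta_0\Theta_0^T-I|\le CN\eta,\qquad\Theta_0\Theta_0^T\preceq2I.\tag{12}$$

By (5), $(\nabla_xb)\xi=(\nabla b)\tilde\xi$. Since $\Theta_0\nabla b=I$, we have $|\tilde\xi|\le\sqrt2\,|(\nabla b)\tilde\xi|$ at every point. In the other direction, (2) and (3) give $\|(\nabla b)\tilde\xi\|\le C\|b\|\,\|\tilde\xi\|$. Hence

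$$\tfrac12\|\tilde\xi\|\le[\xi]\le C\sqrt P\,\|\tilde\xi\|\qquad(\xi\in\mathcal X).\tag{13}$$

This shows that Step 2 is possible. The coefficients of $f$ do not appear in (13).

**(b) The solution nearly satisfies (7).** For feasible $G$, put $h=G^{1/2}b$ and $w=|h|^2-|s|^2$. Then $\|h\|^2\le2\operatorname{tr}G\le4N$ by (11). By (5),

$$\mathcal R_G(\xi)=\tfrac12\hat E[\tilde\xi\cdot\nabla w]+\hat E\,\mathcal S\tilde\xi.\tag{14}$$

Both polynomials on the right lie in $\mathcal P_{3D}$. Accuracy and (4) give

$$|\hat E\,\mathcal S\tilde\xi|\le C\eta\|\tilde\xi\|.\tag{15}$$

The matrix $G_0=\Theta_0^T\Theta_0$ is feasible by (12), and for it $\nabla w=-2\mu$. By (12)–(15), $|\mathcal R_{G_0}(\xi)|\le C\eta[\xi]$. Since

$$\hat{\mathcal J}(G)^{1/2}=\max_{[\xi]\le1}|\mathcal R_G(\xi)|,$$

the matrix $G$ returned by Step 3 also satisfies $|\mathcal R_G(\xi)|\le C\eta[\xi]$ on $\mathcal X$.

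From now on, $h$ and $w$ refer to this $G$. Consider the field

$$\xi=(\nabla f)(\nabla f)^T\nabla_xw,$$

with $\nabla f$ evaluated at $g(x)$. Its order in $x$ is at most $2(d-1)L+2L-1=2D-1$. Thus it belongs to $\mathcal X$, although the algorithm does not know it. It satisfies $\tilde\xi=\nabla w$. By (11) and (13)–(15),

$$\tfrac14\|\nabla w\|^2\le\tfrac12\hat E|\nabla w|^2=\mathcal R_G(\xi)-\hat E\,\mathcal S\tilde\xi\le C\eta\sqrt P\,\|\nabla w\|.$$

As $P\le CN^{D/2}$, it follows that $\|\nabla w\|\le CN^{-5D/2}\varepsilon^{2D-2}$. Apply Lemma 1 with a constant multiple of $\varepsilon$. It gives $a$ and $H$, with $H^TH=I$, such that $\|h-a-Hs\|\le C\varepsilon$.

**(c) Recovery of the sources.** Since $b$ is centered and white under $\hat E$,

$$|G^{1/2}-H\Theta_0|^2\le\hat E|h-a-Hs|^2\le C\varepsilon^2.$$

By (12), $\Theta_0$ is within $CN\eta\le C\varepsilon$ of a matrix $\Theta_1$ with orthonormal rows. Hence $|G^{1/2}-H\Theta_1|\le C\varepsilon$, and so $|G-\Theta_1^T\Theta_1|\le C\varepsilon$.

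Among orthogonal projectors of rank $N$, the projector $\Theta^T\Theta$ is a closest one to $G$. Therefore $|\Theta^T\Theta-\Theta_1^T\Theta_1|\le C\varepsilon$. If $\varphi_i$ are the principal angles between the two row spaces, then

$$\min_{U\in O(N)}|\Theta-U\Theta_1|^2=2\sum_i(1-\cos\varphi_i)\le2\sum_i\sin^2\varphi_i=|\Theta^T\Theta-\Theta_1^T\Theta_1|^2.$$

For a minimizing $U$, write $y-Us=(\Theta-U\Theta_0)b-U\mu$. The first bound in (10) now follows from (11) and (12).

**(d) Recovery of the mixture.** Put $e=U^Ty-s$, so that $\|e\|\le C\varepsilon$. For a polynomial $p$ of order at most $d$, Taylor's formula gives

$$|p(s+e)-p(s)|\le\sum_{i=1}^d|\nabla^ip(s)|\,|e|^i.$$

By Hölder's inequality, (2) and (3),

$$\|p(s+e)-p(s)\|\le C\varepsilon\|p\|.\tag{16}$$

Let $\phi=\hat f_j\circ U$. Compare $\hat f_j$ with the candidate $f_j\circ U^T$ in Step 5. By (11) and (16),

$$\|f_j(s)-\phi(s+e)\|\le2\|f_j(s)-f_j(s+e)\|\le C\varepsilon\|f_j\|.$$

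Applying (16) to $\phi$ then gives $\|f_j-\phi\|\le C\varepsilon(\|f_j\|+\|f_j-\phi\|)$. For small $c$, the last term can be absorbed on the left. ∎

## 4. PERFORMANCE RESULTS

Let $s(1),\dots,s(T)$ be jointly Gaussian, each with law $\mathcal N(0,I)$. Their temporal dependence is measured by

$$\tau=\max_t\sum_{t'=1}^T\big\|E\,s(t)s(t')^T\big\|_{\rm op}.$$

Independent samples have $\tau=1$. For a stationary process with absolutely summable correlations, $\tau$ is bounded independently of $T$.

Running time is counted in arithmetic operations on real numbers. As usual, Cholesky and symmetric eigenvalue decompositions are charged a cubic cost.

**Theorem 3.** *Let $f\in\mathcal A(N,d,L)$ and $\varepsilon,\alpha\in(0,1)$. Suppose that*

$$T\ \ge\ C\,\tau\,\log^C(e/\alpha)\;N^{11dL}\,\varepsilon^{-(4dL-4)}.\tag{17}$$

*With probability at least $1-\alpha$, the algorithm applied to the sample average returns $y$ and $\hat f$ such that, for some $U\in O(N)$,*

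$$\|y\circ f-Us\|\le\varepsilon,\qquad\|\hat f_j\circ U-f_j\|\le\varepsilon\|f_j\|\quad(1\le j\le N).$$

*It uses $CTN^{O(dL)}$ operations.*

*Proof.* Put $\eta=N^{-3D}(c\varepsilon)^{2D-2}$ with $c$ small. By Theorem 2, it suffices to obtain $\eta$-accuracy and to solve (9) to within $\eta^2$.

Let $(p_i)$ be an orthonormal basis of the mean-zero polynomials in $\mathcal P_{5D}$. It has at most $CN^{5D}$ elements. With $Z=(\hat Ep_i)_i$, the sample average is $|Z|$-accurate. Gebelein's maximal correlation inequality [14] states that

$$|E\,p_i(s(t))\,p_i(s(t'))|\le\|E\,s(t)s(t')^T\|_{\rm op}.$$

Hence $E|Z|^2\le C\tau N^{5D}/T$.

The vector $Z$ is a polynomial of order at most $5dD$ in a standard Gaussian vector. Apply (2) with $q=2\log(e/\alpha)$, followed by Markov's inequality. With probability at least $1-\alpha$,

$$|Z|^2\le C\log^{5dD}(e/\alpha)\,\tau N^{5D}/T.$$

By (17), this is at most $\eta^2$.

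It remains to count operations. Computing the moments costs $CTN^{5D}$. Steps 1, 2, 4 and 5 are linear algebra in dimension $CN^{O(D)}$.

The feasible set of (9) contains the ball of radius $1/(2P)$ about $I/P$, and it lies in the ball of radius $2N$ about 0. For feasible $G$, (2) and (3) give $\|\nabla w\|\le CN$. On the accuracy event, (13)–(15) then give $0\le\hat{\mathcal J}(G)\le CN^2$. The ellipsoid method [15] therefore reaches tolerance $\eta^2$ in $CP^4\log(NP/\eta)$ iterations, each of cost $CN^{O(D)}$. ∎

The linear stage proposed in [1] can now be included in the guarantee.

**Corollary 2.** *In Theorem 3, suppose also that the sources are mutually independent stationary processes whose lag-one autocorrelations $\rho_1,\dots,\rho_N$ differ pairwise by at least $\gamma\in(0,2]$. As in [16], let $\hat U$ be an orthogonal matrix of eigenvectors of the symmetric part of*

$$\hat\Gamma=\frac1{T-1}\sum_{t<T}y(x(t))\,y(x(t+1))^T.$$

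*With probability at least $1-2\alpha$, there is a signed permutation matrix $\Pi$ such that $\|\hat U^Ty\circ f-\Pi s\|\le CN\varepsilon/\gamma$.*

*Proof.* On the accuracy event, (11) gives $\hat E|y-Us|^2\le2\varepsilon^2$ and $\hat E|s|^2\le2N$. So replacing $y$ by $Us$ changes $\hat\Gamma$ by at most $C\sqrt N\varepsilon$.

The resulting matrix has mean $U\operatorname{diag}(\rho_i)U^T$. By Wick's formula, its total variance is at most $CN^2\tau/T$. By (2) and (17), it is within $\varepsilon$ of its mean with probability at least $1-\alpha$.

By the Davis–Kahan theorem [17], a symmetric perturbation of norm $\kappa$ moves a unit eigenvector with eigenvalue gap $\gamma$ by at most $2^{3/2}\kappa/\gamma$, up to sign. Combining the $N$ columns gives $|\hat U-U\Pi^T|\le CN\varepsilon/\gamma$, and the claim follows. ∎

The unmixing polynomial has only $N^{O(L)}$ coefficients, so the product $dL$ in (17) might look like a price paid for convexity. The next theorem shows that it belongs to the problem itself.

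**Theorem 4.** *Let $d,L\ge3$, $N\ge d+L-3$ and $0<\varepsilon\le c$, and put $K=(d-2)(L-2)$. Consider any procedure that maps $T$ independent observations to a measurable function $y$. Suppose that, for every $f\in\mathcal A(N,d,L)$, it achieves $\min_{U\in O(N)}\|y\circ f-Us\|\le\varepsilon$ with probability at least $2/3$. Then*

$$T\ge c\,N^K\varepsilon^{-2K-2}.\tag{18}$$

Since $K\ge dL/9$, the exponents in (17) and (18) agree up to an absolute factor.

*Proof.* We imitate the ambiguity (8), to very high accuracy, within $\mathcal A(N,d,L)$.

**(a) A shear of order about $dL$.** Put $m=d-2$ and $n=L-2$. Consider a block of $m+n+1=d+L-3$ sources

$$u,\quad e_2,\dots,e_m,\quad v_0,\dots,v_n.$$

For $\sigma>0$, define $z_1=u$ and $z_j=uz_{j-1}+\sigma e_j$ for $2\le j\le m$. Then $z_j$ has order $j$ and tends to $u^j$ as $\sigma\to0$.

Given a polynomial $\beta(u)=\sum_{l=1}^{mn}\beta_lu^l$, put $\ell_i=\sum_{j=1}^m\beta_{(i-1)m+j}z_j$. Let $F_\beta$ be the mapping with outputs $z_1,\dots,z_m$, $v_0$ and

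$$x_i=v_i-\sigma^{-1}z_mv_{i+1}+\sigma^{i-1}\ell_iv_0\qquad(1\le i\le n),$$

where $v_{n+1}=0$. It has order at most $m+1$. Its inverse is given by $u=z_1$, $e_j=(z_j-z_1z_{j-1})/\sigma$ and

$$v_i=\sum_{l=i}^n(z_m/\sigma)^{l-i}\,(x_l-\sigma^{l-1}\ell_lv_0),$$

so the inverse has order at most $n+1$ in the outputs.

The composition $F_0^{-1}\circ F_\beta$ fixes $u$, the $e_j$ and $v_0$, and sends

$$v_i\mapsto v_i+\sigma^{i-1}v_0\sum_{l=i}^nz_m^{l-i}\ell_l\qquad(1\le i\le n).$$

As $\sigma\to0$, its coefficients converge to those of the single shear $v_1\mapsto v_1+\beta(u)v_0$.

**(b) Two mixtures with nearly the same law.** We use the decomposition of a rotation into three shears [18]. Let $a=\theta u$ with $0<\theta\le c$, and let $S$ be the shear $v_0\mapsto v_0-av_1$. Define

$$f^{(0)}=F_0\circ S^{-1},\qquad f^{(1)}=F_\beta\circ S.$$

Both have order at most $m+2=d$, and both inverses have order at most $n+2=L$.

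The mapping $h=(f^{(0)})^{-1}\circ f^{(1)}=S\circ F_0^{-1}\circ F_\beta\circ S$ preserves volume. Its limit as $\sigma\to0$ changes only $(v_0,v_1)$, which it multiplies by

$$A=\begin{pmatrix}1-a\beta&-2a+a^2\beta\\ \beta&1-a\beta\end{pmatrix}.$$

Since $\det A=1$, we have $|A|^2-2=((1+a^2)\beta-2a)^2$. Choose

$$\beta=2a\sum_{j=0}^{q-1}(-a^2)^j,\qquad q=\lceil K/2\rceil.$$

This has order $2q-1\le K=mn$, and it gives $|A|^2-2=4a^{4q+2}$.

Let $\mu_i$ be the law of $f^{(i)}(s)$. Because $h$ preserves volume,

$$\mathrm{KL}(\mu_1\,\|\,\mu_0)=\tfrac12E\left(|h(s)|^2-|s|^2\right)\ \longrightarrow\ 2E\,a^{4q+2}\qquad(\sigma\to0).$$

The inner product of the $v_1$-component of $h$ with $uv_0$ tends to $E[u\beta(u)]=2\theta+O(\theta^3)$. We can therefore fix $\sigma$ so that the divergence is at most $C\theta^{2K+2}$ and this inner product is at least $\theta$.

Now use $B=\lfloor N/(d+L-3)\rfloor\ge cN$ disjoint copies of the block, and leave the other sources unchanged. Keep the names $f^{(i)},\mu_i,h$ for the full system. In each block, $uv_0$ has norm 1 and is orthogonal to all linear functions. Hence

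$$\mathrm{KL}(\mu_1\,\|\,\mu_0)\le CB\theta^{2K+2},\qquad\|h-Ms\|\ge\theta\sqrt B\quad\text{for every matrix }M.\tag{19}$$

**(c) No output is good for both mixtures.** By (2) and the Paley–Zygmund inequality, every polynomial mapping $p$ of order at most $D$ satisfies $\Pr(|p|\ge\|p\|/2)\ge c_0$, where $c_0=\frac9{16}9^{-D}$. Put

$$\lambda=2/\sqrt{c_0},\qquad\theta=5\lambda\varepsilon/\sqrt B.$$

Then $\mathrm{KL}(\mu_1\,\|\,\mu_0)\le CN^{-K}\varepsilon^{2K+2}$. For small $\varepsilon$, Pinsker's inequality makes the total variation distance between $\mu_0$ and $\mu_1$ less than $c_0/2$.

Suppose that one function $y$ satisfies $\|y\circ f^{(i)}-U_is\|\le\varepsilon$ for both $i=0,1$. By Markov's inequality, the set

$$\{x:\ |y(x)-U_i(f^{(i)})^{-1}(x)|>\lambda\varepsilon\}$$

has $\mu_i$-measure at most $c_0/4$. The union of these two sets thus has $\mu_1$-measure less than $c_0$. Substituting $x=f^{(1)}(s)$ gives

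$$\Pr\left(|U_0h(s)-U_1s|>2\lambda\varepsilon\right)<c_0.$$

But $\|U_0h-U_1s\|\ge5\lambda\varepsilon$ by (19), which contradicts the choice of $c_0$.

The procedure therefore distinguishes $\mu_0^{\otimes T}$ from $\mu_1^{\otimes T}$ with error probability at most $1/3$ under each law. Pinsker's inequality gives $T\cdot\mathrm{KL}(\mu_1\,\|\,\mu_0)\ge2/9$, which proves (18). ∎

## 5. DISCUSSION AND FUTURE WORKS

For square, noiseless polynomial mixtures of Gaussian sources with a polynomial inverse, the local minima reported in [1] can be removed by changing the cost and the parametrization. For fixed orders, every such mixture can be linearized in polynomial time. In the range of Theorem 4, the worst-case number of independent samples is $(N/\varepsilon)^{\Theta(dL)}$.

The constants in the exponents remain open. For large $d$ and $L$, the powers of $1/\varepsilon$ in (17) and (18) differ by a factor close to two, and the power of $N$ in (17) has not been optimized. These are worst-case bounds, and no numerical experiments are reported here. The smaller program of Theorem 1, which does not require knowledge of $d$, is a natural starting point for an implementation.

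It also remains open whether the same guarantee holds with more sensors than sources, assuming only a polynomial left inverse of bounded order. The observations then lie on a variety, and the divergence in (5) would have to be learned from the data.
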